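\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\pow}{pow}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Exactness of the Circle Criterion for Discrete-Time\\ LTI Systems with Windowed Sector Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The circle criterion is necessary for robust stability when the sector bound is summed over the entire past, but in general not when the bound holds at each instant. We ask how much of the past must be remembered. We take a stable real-rational discrete-time plant, weight the past by a nonincreasing window, and require an $\ell_2$ gain bound that is uniform over all causal operators in a finite sector. The answer depends on a memory length $L$ of the window and a stored energy $\kappa$ of the plant: the criterion is necessary if and only if $L=\infty$ or $\kappa=0$. For example, the window $(1+j)^{-\alpha}$ makes it necessary for all such plants exactly when $\alpha\le1$. For a fixed plant of unit norm with $\kappa>0$, the squared margin exceeds one by an amount of exact order $1/L$. For convex windows whose forgetting rate tends to zero, this amount is asymptotic to $\kappa/L$. We compute $\kappa$ for plants with one simple gain peak and find that it depends on whether the peak frequency is a rational multiple of $\pi$. We also determine when the exponentially weighted criterion remains necessary if the sector bound holds at a faster rate than the one being certified.
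\end{abstract}

\section{Introduction}

We study the feedback loop
\begin{equation}\label{loop}
e_1=u_1+y_2,\qquad y_2=\Phi e_2,\qquad e_2=u_2+y_1,\qquad y_1=Ge_1,
\end{equation}
in which $G$ is linear and time-invariant (LTI) and $\Phi$ is a causal operator known only to lie in a sector. The circle criterion~\cite{zames} guarantees that this loop is stable. Whether the criterion is also necessary depends on how the sector bound treats the past. It is necessary if the bound is imposed on cumulative sums~\cite{vidyasagar}. It is not necessary in general if the bound is imposed at each instant~\cite{brockett,cl21}.

Cyrus and Lessard~\cite{cl18} formulated sector bounds in a general semi-inner product, and obtained different stability theorems from different choices of it. One of their choices discounts old samples exponentially. They obtain necessity for this choice by measuring stability with the same exponential weight. Here we keep the notion of stability fixed and change the semi-inner product in the sector bound alone. How much of the past must the bound remember for the criterion to be necessary, and how much margin is gained when it forgets?

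\paragraph{Main contribution.}
Theorem~\ref{thm:main} treats all stable real-rational square plants, all nonincreasing windows on the past, and finite sectors. It identifies exactly the pairs of a plant and a window for which the criterion is necessary for uniform robust stability. For the other pairs, it determines the gap up to factors that depend only on the plant. It also gives the sharp constant for convex windows that forget slowly. The theorem implies that, for a given plant, the criterion is necessary either for every window of finite memory length or for none. In particular, an arbitrarily weak exponential discount destroys necessity for exactly the same plants as the pointwise bound does.

Section~\ref{sec:special} evaluates the conditions for specific windows and plants. Section~\ref{sec:weighted} treats weighted stability when the sector bound and the stability norm carry different exponential weights.

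\paragraph{Related work.}
The closest results are the converse theorems of~\cite{cl18} and its sequel~\cite{cl21}, which separates necessity into a graph separation step and an interpolation step. Other converse theorems for dynamic perturbations appear in~\cite{hp,kvds,kk,gl}. Exponentially weighted constraints were developed in~\cite{lrp,hs,blpr}. Van Scoy and Lessard~\cite{vsl} construct worst-case trajectories for soft integral quadratic constraints, and give sufficient conditions for these trajectories to satisfy cumulative or pointwise constraints. Our destabilizing trajectories use the same classical idea of sustaining an oscillation at the peak frequencies. Our main task is the opposite one, which is to prove stability beyond the circle criterion with the correct constant.

For pointwise bounds, Megretski~\cite{megretski} asked how conservative the criterion can be over all plants; see also~\cite{rump}. We do not address that question, since our plant is fixed and the semi-inner product varies. The margin for constant real perturbations is computed in~\cite{qiu}, and the exactness of multiplier tests for slope-restricted nonlinearities is studied in~\cite{ks,kharitenko}. We are not aware of earlier results that locate the transition between cumulative and pointwise bounds.

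\section{Main result}\label{sec:main}

\paragraph{Signals.}
Let $\ell_{2e}$ be the space of sequences $\Z_+\to\R^m$, extended by zero to negative times. We write $|\cdot|$ for the Euclidean norm, $\norm{\cdot}$ for the $\ell_2$ norm, and $\norm{\cdot}_1$ for the $\ell_1$ norm. The truncation $x_T$ equals $x$ up to time $T$ and is zero afterwards, and $(\Delta x)[k]=x[k]-x[k-1]$. A \emph{plant} is a nonzero proper real-rational $m\times m$ transfer matrix with all poles in $|z|<1$. Unless stated otherwise, we scale it so that $\norm{G}_\infty=1$.

\paragraph{Windows.}
A \emph{window} is a sequence $1=h_0\ge h_1\ge\dots\ge0$. It defines the semi-inner products
\[
\langle x,y\rangle_{h,T}=\sum_{k=0}^T h_{T-k}\,x[k]^{\mathsf T}y[k],\qquad T\ge0 .
\]
For $g>0$, let $\cC(h,g)$ be the set of causal operators $\Phi:\ell_{2e}\to\ell_{2e}$ such that
\begin{equation}\label{sector}
\norm{\Phi\xi}_{h,T}\le g\norm{\xi}_{h,T}\qquad\text{for all }\xi\in\ell_{2e}\text{ and }T\ge0 .
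\end{equation}
As in~\cite{cl18}, these operators may be nonlinear, time-varying, and discontinuous. The loop is \emph{robustly stable} over $\cC(h,g)$ if there is one $\gamma$ such that $\norm{y}\le\gamma\norm{u}$ for every $\Phi\in\cC(h,g)$ and every solution of~\eqref{loop} with $u\in\ell_2$. This definition does not presuppose well-posedness, which is automatic when $G$ is strictly proper. In our normalization, the circle criterion is the condition $g<1$ (see Remark~\ref{rem:sector}).

\paragraph{Memory length.}
For each $s$ with $h_s>0$, define the \emph{aged window} $h^{(s)}_j=h_{s+j}/h_s$. With $s$ ranging over these indices, set
\[
L_n(h)=\inf_s\sum_{j=0}^n h^{(s)}_j,\qquad
L(h)=\sup_n L_n(h)\in[1,\infty],\qquad
\lambda(h)=\sup_s\bigl(1-h^{(s)}_1\bigr).
\]
We call $L$ the \emph{memory length} and $\lambda$ the \emph{forgetting rate}. Since $h^{(s)}_j\ge(1-\lambda)^j$, we have $L\ge1/\lambda$. A window is \emph{convex} if $h_{j-1}-h_j$ is nonincreasing in $j$.

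\paragraph{Stored energy.}
A \emph{peak signal} is a real trigonometric polynomial $v[k]=\sum_\omega a_\omega e^{i\omega k}$ on $\Z$ such that $|G(e^{i\omega})a_\omega|=|a_\omega|$ for each $\omega$. The sum is over finitely many frequencies in $\R/2\pi\Z$. Peak signals form a nonzero real vector space $\cV$. The power of $v$ is $\pow(v)=\sum_\omega|a_\omega|^2$, and $Gv$ denotes the steady-state response. For any signal $w$, define the scalar sequence
\[
p_w[k]=|(Gw)[k]|^2-|w[k]|^2 .
\]
If $v\in\cV$, then $p_v$ is a trigonometric polynomial with zero mean. Therefore $p_v=\Delta S_v$ for a unique trigonometric polynomial $S_v$ with zero mean. Define
\[
\kappa(G)=\inf_{v\in\cV,\ \pow(v)=1}\Bigl(-\inf_k S_v[k]\Bigr),
\qquad
c(G)=\inf_{w\in\ell_2,\ \norm{w}=1}\norm{p_w}_1 .
\]
A lossless device that receives $Gv$ and emits $v$ must hold at least the energy $S_v[k]-\inf S_v$ at time $k$. Thus $\kappa$ is the least average stored energy needed to sustain a peak signal of unit power.

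Let $\Omega$ be the set of frequencies at which $G(e^{i\omega})$ has norm one. If $\Omega$ is finite, then $\cV$ is finite-dimensional and the infimum defining $\kappa$ is attained. If $\Omega$ is infinite, then the rational function $\det(I-G(1/z)^{\mathsf T}G(z))$ vanishes identically. In that case $\cV$ contains a nonzero constant signal, for which $p_v=0$. A nonnegative trigonometric polynomial with zero mean is zero, so in both cases
\begin{equation}\label{kzero}
\kappa(G)=0\iff\text{some nonzero }v\in\cV\text{ satisfies }|(Gv)[k]|=|v[k]|\text{ for all }k .
\end{equation}

\begin{thm}[Main result]\label{thm:main}
Let $G$ be a plant with $\norm{G}_\infty=1$. For each window $h$ there is a margin $g_*\in[1,\infty)$ such that~\eqref{loop} is robustly stable over $\cC(h,g)$ if and only if $g<g_*$. The margin has the following properties.
\begin{enumerate}[label=(\roman*)]
\item\label{it:iff} $g_*=1$ if and only if $L(h)=\infty$ or $\kappa(G)=0$.
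\item\label{it:order} There is a constant $C(G)<\infty$ such that every window with $L(h)<\infty$ satisfies
\begin{equation}\label{order}
\frac{c(G)}{2L(h)+1}\ \le\ g_*^2-1\ \le\ \frac{C(G)}{L(h)} .
\end{equation}
Moreover, $c(G)>0$ if and only if $\kappa(G)>0$.
\item\label{it:sharp} Along any sequence of convex windows with $L(h)<\infty$ and $\lambda(h)\to0$,
\[
L(h)\,(g_*^2-1)\longrightarrow\kappa(G).
\]
\end{enumerate}
\end{thm}

\begin{proof}
The proof occupies Appendix~\ref{app:main}.
\end{proof}

Item~\ref{it:sharp} can be read as an energy balance. The excess gain supplies power $g^2-1$, while forgetting removes a fraction $1/L$ of the stored energy at each step.

\begin{rem}[other sectors]\label{rem:sector}
Let $M=M^{\mathsf T}\in\R^{2\times2}$ describe a finite sector, meaning that $M_{22}<0$ and $\det M<0$. The bound
\[
\left\langle\begin{bmatrix}\xi\\ \Phi\xi\end{bmatrix},\,M\begin{bmatrix}\xi\\ \Phi\xi\end{bmatrix}\right\rangle_{h,T}\ge0\qquad\text{for all }\xi\text{ and }T
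\]
says that $\Phi-c_0I\in\cC(h,g)$, where $c_0=-M_{12}/M_{22}$ and $g^2=-\det M/M_{22}^2$. The usual loop shift replaces $G$ by $\tilde G=(I-c_0G)^{-1}G$. When $\tilde G$ is a plant, the circle criterion reads $g\norm{\tilde G}_\infty<1$ and Theorem~\ref{thm:main} applies after scaling.
\end{rem}

\section{Specializing the main result}\label{sec:special}

The window and the plant enter Theorem~\ref{thm:main} separately, so we examine them in turn. The results of this section are proved in Appendix~\ref{app:special}.

\subsection{Choosing the window}

If $h$ is positive and log-convex, then $h_{j+1}/h_j$ is nondecreasing. Hence $h^{(s)}\ge h$, $L=\sum_jh_j$, and $\lambda=1-h_1$. For such windows, the criterion is necessary for every plant exactly when the window is not summable. See Table~\ref{tab:windows}.

\begin{table}[ht]
\centering
\caption{Memory lengths of common windows, and the plants for which the criterion is necessary.}
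\label{tab:windows}
\smallskip
\begin{tabular}{llll}
\toprule
Sector bound & $h_j$ & $L(h)$ & Necessary for\\
\midrule
Cumulative & $1$ & $\infty$ & all plants\\
Slow power law & $(1+j)^{-\alpha}$, $0<\alpha\le1$ & $\infty$ & all plants\\
Fast power law & $(1+j)^{-\alpha}$, $\alpha>1$ & $\sum_{j\ge1}j^{-\alpha}$ & $\kappa(G)=0$\\
Exponential & $\rho^{2j}$, $0<\rho<1$ & $1/(1-\rho^2)$ & $\kappa(G)=0$\\
Pointwise or sliding & finitely supported & $1$ & $\kappa(G)=0$\\
\bottomrule
\end{tabular}
\end{table}

For general windows, the total mass is not the relevant quantity. A window made of long plateaus separated by ever steeper drops can have infinite mass and $L=1$. Also, a sliding window of any finite length defines the same class as the pointwise bound $|(\Phi\xi)[k]|\le g|\xi[k]|$, as follows from Lemma~\ref{lem:graph}. Each trajectory of that class is produced by a time-varying matrix gain of norm at most $g$. The last row of the table therefore covers the classical problem with memoryless time-varying nonlinearities.

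The destabilizing operators in Appendix~\ref{app:main} are discontinuous. For scalar plants and log-convex windows with $L=\infty$, an LTI operator suffices.

\begin{prop}\label{prop:lti}
Let $m=1$ and $g>1$, and let $h$ be a positive log-convex window with $\sum_jh_j=\infty$. There is a real LTI operator $\Phi\in\cC(h,g)$ such that $\Phi(z)G(z)=1$ at some point with $|z|>1$.
\end{prop}

\subsection{Choosing the plant}

If $\Omega$ contains $0$ or $\pi$, then $\kappa=0$ by~\eqref{kzero}. The same holds if $G$ is a scalar transfer function times $I_m$ with $m\ge2$, by the familiar choice $v[k]=(\cos\omega k,\sin\omega k,0,\dots,0)$ with $\omega\in\Omega$. For a single interior peak there is a closed form.

\begin{cor}[one peak]\label{cor:peak}
Suppose $\Omega=\{\pm\omega\}$ with $0<\omega<\pi$, and the largest singular value of $G(e^{i\omega})$ is simple. Let $a$ be a corresponding unit right singular vector and let $b=G(e^{i\omega})a$. Then
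\[
\kappa(G)=\frac{|b^{\mathsf T}b-a^{\mathsf T}a|}{2\sin\omega}\,\nu(\omega),
\qquad
\nu(\omega)=\begin{cases}\cos(\pi/N)&\text{if }\omega/\pi=n/N\text{ in lowest terms},\\ 1&\text{if }\omega/\pi\text{ is irrational}.\end{cases}
\]
In particular, if $m=1$ and $G(e^{i\omega})=e^{i\psi}$, then $\kappa(G)=\nu(\omega)\,|\sin\psi|/\sin\omega$.
\end{cor}

For such a scalar plant and $L<\infty$, the criterion is thus necessary exactly when the peak value is real or $\omega=\pi/2$. The ratio $|\sin\psi|/\sin\omega$ is the group delay of the first-order all-pass filter that cancels the phase at the peak. Such filters are also extremal in robust instability analysis~\cite{kkhl}. The factor $\nu$ appears because, at a rational frequency, the sampling instants can miss the minimum of the stored energy. As an example, consider
\[
G(z)=\frac{z^2-1}{2z^2(z-\cos\omega)},
\qquad
G(e^{i\theta})=\frac{e^{-i\theta}\,i\sin\theta}{\cos\theta-\cos\omega+i\sin\theta}.
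\]
Here $\Omega=\{\pm\omega\}$ and $\psi=-\omega$, so $\kappa(G)=\nu(\omega)$. This equals $0$ at $\omega=\pi/2$, equals $\tfrac12$ at $\omega=\pi/3$, and equals $1$ for almost every $\omega$.

Scalar plants with any number of peaks admit the following description.

\begin{cor}[scalar plants]\label{cor:sign}
Let $m=1$ and $L(h)<\infty$. Then $g_*=1$ if and only if there are a periodic gain $\delta[k]\in\{-1,1\}$ and a nonzero $v\in\cV$ with $v[k]=\delta[k]\,(Gv)[k]$ for all $k$.
\end{cor}

By~\eqref{order}, a positive lower bound on $c(G)$ is a stability test that improves on the circle criterion for all windows with $L<\infty$. The next bound can be checked from the frequency response. Its constants are not optimized.

\begin{prop}[frequency-domain test]\label{prop:test}
Let $m=1$. For all $t\in[-2,2]$, $s\in\{-1,1\}$, $\delta>0$, and $\tau\ge0$,
\[
(10+\tau)\,c(G)\ge\min_\theta\Bigl\{4st\sin\theta\,\im G(e^{i\theta})-\delta-\bigl(2+\tfrac4\delta\bigr)(2\cos\theta-t)^2+\tau\bigl(1-|G(e^{i\theta})|^2\bigr)\Bigr\}.
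\]
If $\Omega=\{\pm\omega\}$ and $\kappa(G)>0$, the right side is positive for some choice of the parameters.
\end{prop}

\section{Weighted stability with two weights}\label{sec:weighted}

The weighted result in~\cite{cl18} uses $\norm{x}_{\rho,T}^2=\sum_{k\le T}\rho^{-2k}|x[k]|^2$ both in the sector bound and in the definition of stability. We now separate these two roles. Say that the loop is \emph{$(\rho,r)$-stable at gain $g$} if there is a $\gamma$ such that
\[
\sum_k r^{-2k}|y[k]|^2\le\gamma^2\sum_kr^{-2k}|u[k]|^2
\]
for all solutions of~\eqref{loop} and all causal $\Phi$ that have gain at most $g$ in every $\norm{\cdot}_{\rho,T}$. The value $\rho=0$ stands for the pointwise bound. Write $G_r(z)=G(rz)$ and $\kappa_r=\kappa(G_r/\norm{G_r}_\infty)$.

\begin{cor}[two weights]\label{cor:weights}
Let $0<r\le1$ and $0\le\rho\le r$. Let $G$ be a plant of any norm with all poles in $|z|<r$.
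\begin{enumerate}[label=(\roman*)]
\item The condition $g\norm{G_r}_\infty<1$ is sufficient for $(\rho,r)$-stability. It is necessary if and only if $\rho=r$ or $\kappa_r=0$.
\item As $\rho\uparrow r$, the margin is $\norm{G_r}_\infty^{-1}\bigl(1+\kappa_r(1-\rho/r)+o(1-\rho/r)\bigr)$.
\item If $\rho<r$, $\kappa_r>0$, and $g\norm{G_r}_\infty=1$, then the loop is $(\rho,r')$-stable at gain $g$ for some $r'<r$.
\end{enumerate}
\end{cor}

\begin{proof}
Multiply every signal by $r^{-k}$. This turns $G$ into $G_r$ and the stability norm into the $\ell_2$ norm. The class of operators becomes $\cC(h,g)$ with $h_j=(\rho/r)^{2j}$. This window is convex and has $\lambda=1/L=1-\rho^2/r^2$, so the first two items follow from Theorem~\ref{thm:main}.

For the third, \eqref{order} gives $(\rho,r')$-stability whenever
\[
g^2\norm{G_{r'}}_\infty^2<1+\frac{c(G_{r'}/\norm{G_{r'}}_\infty)}{2(1-\rho^2/r'^2)^{-1}+1}.
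\]
This inequality holds at $r'=r$. By Cauchy--Schwarz, $|c(G)-c(G')|\le2\norm{G-G'}_\infty$ for plants of unit norm. Both sides are therefore continuous in $r'$ near $r$.
\end{proof}

The case $\rho=r$ recovers the result of~\cite{cl18} for these plants. In the last item, the weighted criterion certifies no rate $r'\le r$, because $\norm{G_{r'}}_\infty\ge\norm{G_r}_\infty$ by the maximum principle. The worst-case rate is then strictly better than the limit of the certified rates.

\section{Conclusion}

For stable real-rational discrete-time plants and finite sectors, a windowed sector bound makes the circle criterion necessary exactly when its memory length is infinite or a peak oscillation can be sustained without storing energy. Otherwise the gap has order $1/L$ for each fixed plant, and the stored energy is its sharp coefficient for convex windows that forget slowly. We have not determined the exact margin at a fixed finite $L$ when $\kappa>0$, and we have not treated unbounded sectors such as passivity.

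\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $w=y_2$, $e=e_2$, and $d=u_2+Gu_1$. The loop becomes
\[
e=Gw+d,\qquad w=\Phi e .
\]
Robust stability is equivalent to a uniform bound $\norm{w}\le\gamma\norm{d}$ for $d\in\ell_2$. Indeed, take $u_1=0$ for one direction, and use $\norm{y_1}\le\norm{u_1}+\norm{w}$ for the other.

\paragraph{Admissible supplies.}
Call a sequence $q:\Z_+\to\R$ \emph{admissible} if
\begin{equation}\label{adm}
\sum_{k=0}^Th_{t-k}\,q[k]\ge0\qquad\text{for all }t\ge T\ge0 .
\end{equation}
Equivalently, $h^{(s)}*q\ge0$ for every aged window, where $*$ denotes convolution. Admissibility is preserved by truncation, by positive scaling, and by adding a nonnegative sequence.

\begin{lem}\label{lem:graph}
A pair $(e,w)$ satisfies $w=\Phi e$ for some $\Phi\in\cC(h,g)$ if and only if $q=g^2|e|^2-|w|^2$ is admissible.
\end{lem}

\begin{proof}
Suppose $w=\Phi e$. By causality, $\Phi e_T$ agrees with $w$ up to time $T$. Apply~\eqref{sector} to $\xi=e_T$ at time $t$ and discard the output terms after $T$. This gives~\eqref{adm}.

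Conversely, let $(\Phi\xi)[k]=w[k]$ if $\xi$ agrees with $e$ up to time $k$, and let $(\Phi\xi)[k]=0$ otherwise. This operator is causal and $\Phi e=w$. The sequence $g^2|\xi|^2-|\Phi\xi|^2$ equals $q$ before $\xi$ first differs from $e$, and is nonnegative from then on. It is therefore admissible, which implies~\eqref{sector}.
\end{proof}

\begin{lem}\label{lem:supply}
Every finitely supported admissible $q$ satisfies $\sum q\ge0$. If $L=L(h)<\infty$, there is a pointwise limit $f$ of aged windows with $\sum f=L$ such that every such $q$ satisfies
\[
f*q\ge0\qquad\text{and}\qquad\norm{q}_1\le(2L-1)\sum q .
\]
\end{lem}

\begin{proof}
For $0<x<1$ we have $(\sum_jh_jx^j)(\sum_kq[k]x^k)=\sum_T(h*q)[T]x^T\ge0$. The first factor is positive, so letting $x\to1$ in the second gives $\sum q\ge0$.

Choose $s_n$ with $\sum_{j\le n}h_j^{(s_n)}\le L+1/n$, and let $f$ be a pointwise limit of a subsequence of $h^{(s_n)}$. For each fixed $n$ we have $L_n\le\sum_{j\le n}f_j\le L$, so $\sum f=L$. Take~\eqref{adm} with $t-T=s_n$ and with $t-T=s_n+1$, divide by $h_{s_n}$, and pass to the limit. For all $T$, this gives
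\[
\sigma[T]:=\sum_{j\ge0}f_j\,q[T-j]\ge0,\qquad\sigma'[T]:=\sum_{j\ge1}f_j\,q[T-j]\ge0 .
\]
Since $q=\sigma-\sigma'$, we obtain $\norm{q}_1\le\sum\sigma+\sum\sigma'=(2L-1)\sum q$.
\end{proof}

\paragraph{Existence of the margin.}
We first extract nearly extremal signals from a loop that is not robustly stable.

\begin{lem}\label{lem:extract}
Suppose the loop is not robustly stable over $\cC(h,g)$, and let $\varepsilon=g^2-1$. Then $\varepsilon\ge0$. For every $\eta>0$ there are $w$ with $\norm{w}=1$ and a finitely supported admissible $q$ such that
\[
\sum q\le\varepsilon+\eta,\qquad\norm{q-p_w}_1\le2\varepsilon+\eta,\qquad\norm{Gw}^2\ge1-\varepsilon-\eta .
\]
\end{lem}

\begin{proof}
For each $\delta>0$ there are a solution $(e,w,d)$ and a time $T$ with $\norm{d}<\delta\norm{w_T}$. Scale the signals so that $\norm{w_T}=1$, and rename $w_T$ as $w$. Set
\[
q=(g^2|e|^2-|w|^2)_T,\qquad q^\circ=(g^2|Gw|^2-|w|^2)_T,\qquad b=\norm{(Gw)_T}^2 .
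\]
Then $q$ is admissible by Lemma~\ref{lem:graph}, $b\le\norm{Gw}^2\le1$, and $\norm{q-q^\circ}_1\le\delta':=g^2(2\delta+\delta^2)$. By Lemma~\ref{lem:supply},
\[
0\le\sum q\le(1+\varepsilon)b-1+\delta'\le\varepsilon+\delta' .
\]
Letting $\delta\to0$ shows that $\varepsilon\ge0$. The same inequalities give $1-b\le\varepsilon b+\delta'\le\varepsilon+\delta'$. Hence
\[
\norm{q^\circ-p_w}_1=\varepsilon b+\norm{Gw}^2-b\le2\varepsilon+\delta'.
\]
It remains to choose $\delta$ so that $2\delta'\le\eta$.
\end{proof}

The classes $\cC(h,g)$ increase with $g$. So the robustly stable gains form an interval, which contains $(0,1)$ by Lemma~\ref{lem:extract}.

This interval is open. Suppose $\norm{w}\le\gamma\norm{d}$ holds over $\cC(h,g)$, and take $\alpha>1$ with $\gamma(\alpha-1)<1$. Let $(e,w,d)$ be a solution for an operator in $\cC(h,\alpha g)$. Put $w'=w_T$, and let $e'$ equal $\alpha e$ up to time $T$ and $Gw'$ afterwards. Then $g^2|e'|^2-|w'|^2$ is admissible, and $e'-Gw'=(\alpha d+(\alpha-1)Gw_T)_T$. By Lemma~\ref{lem:graph},
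\[
\norm{w_T}\le\gamma\alpha\norm{d}+\gamma(\alpha-1)\norm{w_T}.
\]
Rearranging and letting $T\to\infty$ gives robust stability at $\alpha g$.

The interval is also bounded independently of $h$. Choose a real $z_0>1$ and a real vector $a$ with $G(z_0)a\ne0$. Set $w[k]=z_0^ka$, $e[k]=z_0^kG(z_0)a$, and $g_0=|a|/|G(z_0)a|$. Then $g_0^2|e|^2-|w|^2=0$ and $w\notin\ell_2$. If $(H_j)$ is the impulse response of $G$, then $d[k]=\sum_{j>k}z_0^{k-j}H_ja$ lies in $\ell_2$. So the interval is $(0,g_*)$ with $1\le g_*\le g_0$.

\paragraph{Localization.}
The next lemma transfers information about peak signals to arbitrary nearly extremal signals. In it, all sums over time run over $\Z$.

\begin{lem}\label{lem:local}
Suppose $\Omega$ is finite. Let $\norm{w_l}=1$ and $\norm{Gw_l}\to1$ as $l\to\infty$, and write $p_l=p_{w_l}$.
\begin{enumerate}[label=(\alph*)]
\item If $\sigma_l\ge0$ is summable and $\norm{\Delta\sigma_l-p_l}_1\to0$, then $\liminf_l\sum\sigma_l\ge\kappa(G)$.
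\item If $\norm{\mu_l}_1\le1$ and $\norm{\Delta\mu_l}_1\to0$, then $\norm{\mu_l*p_l}_1\to0$.
\end{enumerate}
\end{lem}

\begin{proof}
We suppress the index $l$, and $o(1)$ refers to $l\to\infty$. Write $w[t]=\frac1{2\pi}\int\hat w(\theta)e^{i\theta t}\,d\theta$. For $\omega\in\Omega$, let $P_\omega$ be the orthogonal projection onto the kernel of $I-G(e^{i\omega})^*G(e^{i\omega})$.

Let $E$ be a continuous matrix function on the circle with $E(\omega)P_\omega=0$ for all $\omega\in\Omega$. We claim that $E\hat w\to0$ in $L_2$. Fix $\delta>0$. On the compact set of pairs $(\theta,a)$ with $|a|=1$ and $|E(\theta)a|^2\ge\delta$, the function $1-|G(e^{i\theta})a|^2$ is positive. Hence there is a constant $K$ with
\[
|E(\theta)a|^2\le\delta|a|^2+K\bigl(|a|^2-|G(e^{i\theta})a|^2\bigr)\qquad\text{for all }\theta,a .
\]
Substituting $a=\hat w(\theta)$ and integrating proves the claim.

Choose continuous real functions $\chi_\omega$ that equal one at $\omega$, vanish on the rest of $\Omega$, and satisfy $\chi_{-\omega}(\theta)=\chi_\omega(-\theta)$. Let $a_\omega[t]$ be the inverse transform of $\chi_\omega P_\omega\hat w$. For each $t\in\Z$, define
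\[
v^t[j]=\sum_{\omega\in\Omega}a_\omega[t]\,e^{i\omega j}.
\]
Since $a_{-\omega}=\overline{a_\omega}$, each $v^t$ lies in $\cV$. For fixed $j$, the sequences $t\mapsto w[t+j]-v^t[j]$ and $t\mapsto(Gw)[t+j]-(Gv^t)[j]$ have transforms $E\hat w$, where respectively
\[
E(\theta)=e^{i\theta j}I-\sum_\omega\chi_\omega(\theta)e^{i\omega j}P_\omega,
\qquad
E(\theta)=e^{i\theta j}G(e^{i\theta})-\sum_\omega\chi_\omega(\theta)e^{i\omega j}G(e^{i\omega})P_\omega .
\]
By the claim, both sequences tend to zero in $\ell_2$. Cauchy--Schwarz then gives the first of the limits
\begin{equation}\label{localize}
\sum_t\bigl|p[t+j]-\Delta S_{v^t}[j]\bigr|\to0\quad\text{for each }j,
\qquad
\sum_t\pow(v^t)\to1 .
\end{equation}
The second follows from Parseval's identity and the claim with $E=I-\sum_\omega\chi_\omega^2P_\omega$.

To prove (a), define
\[
F_n(x)=\frac1n\sum_{j=1}^nx[j]-\min_{1\le j\le n}x[j],
\qquad
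\kappa^{(n)}=\min_{v\in\cV,\ \pow(v)=1}F_n(S_v).
\]
Each $S_v$ is almost periodic with zero mean, so $F_n(S_v)\to-\inf S_v$. The functional $F_n$ is $2$-Lipschitz in the supremum norm, and $v\mapsto S_v$ is a quadratic map from a finite-dimensional space to $\ell_\infty$. The convergence is therefore uniform on $\{\pow(v)=1\}$, and $\kappa^{(n)}\to\kappa(G)$. Now $F_n$ is positively homogeneous and unchanged by adding constants. Using $\sigma\ge0$ and~\eqref{localize}, we obtain for fixed $n$
\begin{align*}
\sum_t\sigma[t]&\ge\sum_tF_n(\sigma[t+\cdot\,])\\
&\ge\sum_tF_n(S_{v^t})-2\sum_{j=1}^n\sum_t\bigl|\Delta\sigma[t+j]-\Delta S_{v^t}[j]\bigr|\\
&\ge\kappa^{(n)}\sum_t\pow(v^t)-o(1)=\kappa^{(n)}-o(1).
\end{align*}
Let $l\to\infty$ and then $n\to\infty$.

To prove (b), let $(A_nx)[t]=\frac1n\sum_{j=1}^nx[t+j]$. Choose $K'$ with $\sup|S_v|\le K'\pow(v)$ on $\cV$. By~\eqref{localize} and telescoping, $\norm{A_np}_1\le2K'/n+o(1)$. Also $\norm{\mu-A_n\mu}_1\le n\norm{\Delta\mu}_1$ and $\norm{p}_1\le2$. The identity
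\[
\mu*p=(\mu-A_n\mu)*p+\mu*A_np
\]
now gives $\limsup_l\norm{\mu*p}_1\le2K'/n$ for every $n$.
\end{proof}

\paragraph{Destabilization.}
Fix $v\in\cV$ of unit power that attains $\kappa(G)$, and write $S=S_v$. Write also $|Gv|^2=1+\Delta S'$, where $S'$ is a trigonometric polynomial with zero mean. For $g^2=1+\varepsilon$ we have
\[
g^2|Gv|^2-|v|^2=\varepsilon+\Delta R,\qquad R=S+\varepsilon S' .
\]
Let $\osc R=\sup R-\inf R$. Let $B$ be the supremum of $|\sum_{k\in J}R[k]|$ over finite intervals $J$. Since $S$ and $S'$ are trigonometric polynomials with zero mean, $B$ is finite and stays bounded as $\varepsilon\to0$.

\begin{lem}\label{lem:destab}
Let $\varepsilon>0$. The loop is not robustly stable over $\cC(h,g)$ if either
\begin{enumerate}[label=(\alph*)]
\item $\varepsilon L(h)>\osc R$, or
\item $h$ is convex and $\varepsilon L(h)>-\inf R+B\lambda(h)$.
\end{enumerate}
\end{lem}

\begin{proof}
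Since $R$ has zero mean, we may shift $v$ in time so that $R[-1]\le0$. Choose $n$ so that the hypothesis holds with $L_n$ in place of $L$. Let $w$ be the restriction of $v$ to $\Z_+$, and let $e[k]=(Gv)[k]$ for $k>n$. For $k\le n$, take $e[k]$ so large that $q=g^2|e|^2-|w|^2$ satisfies $q[k]\ge\max\{0,\varepsilon+\Delta R[k]\}$. The transient of $G$ decays exponentially, so $d=e-Gw\in\ell_2$, whereas $w\notin\ell_2$. By Lemma~\ref{lem:graph}, it remains to show that $q$ is admissible.

Let $f$ be an aged window and let $\mu_j=f_{j-1}-f_j\ge0$. For $T\le n$, clearly $(f*q)[T]\ge0$. For $T>n$, summation by parts gives
\[
(f*q)[T]\ge\varepsilon L_n+R[T]-\sum_{j=1}^T\mu_jR[T-j]-f_TR[-1].
\]
The weights $\mu_1,\dots,\mu_T,f_T$ sum to one, so the right side is at least $\varepsilon L_n-\osc R$. This proves (a). If $h$ is convex, then $\lambda\ge\mu_1\ge\mu_2\ge\dots\ge0$. By Abel's inequality, the sum over $j$ is then at most $B\lambda$. Since $R[-1]\le0$, the right side is at least $\varepsilon L_n+\inf R-B\lambda$. This proves (b).
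\end{proof}

\paragraph{Items~\ref{it:iff} and~\ref{it:order}.}
Let $\varepsilon_*=g_*^2-1$. The loop is not robustly stable at $g_*$. If $L<\infty$, Lemmas~\ref{lem:supply} and~\ref{lem:extract} give
\[
c(G)\le\norm{p_w}_1\le(2L-1)(\varepsilon_*+\eta)+2\varepsilon_*+\eta .
\]
Letting $\eta\to0$ proves the lower bound in~\eqref{order}.

Suppose $\kappa=0$, and take $v$ as in~\eqref{kzero}. Let $w$ and $e$ be the restrictions of $v$ and $Gv$ to $\Z_+$. Then $|e|^2-|w|^2=0$, $d\in\ell_2$, and $w\notin\ell_2$. So $g_*=1$ for every window, and the lower bound forces $c(G)=0$. All three items hold in this case.

From now on let $\kappa>0$, so that $\Omega$ is finite. If $c(G)=0$, there are unit vectors $w_l$ with $\norm{p_{w_l}}_1\to0$. Then $\norm{Gw_l}^2=1+\sum p_{w_l}\to1$, and Lemma~\ref{lem:local}(a) with $\sigma_l=0$ gives $\kappa=0$, a contradiction. Hence $c(G)>0$, and $g_*>1$ whenever $L<\infty$. If $L=\infty$, Lemma~\ref{lem:destab}(a) applies to every $\varepsilon>0$, so $g_*=1$.

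For the upper bound in~\eqref{order}, first suppose that $L\ge2\osc S'$. Every $\varepsilon>2(\osc S)/L$ satisfies $\varepsilon L>\osc S+\varepsilon\osc S'\ge\osc R$, so $\varepsilon_*\le2(\osc S)/L$. If instead $L<2\osc S'$, then $\varepsilon_*\le g_0^2\le2g_0^2(\osc S')/L$.

\paragraph{Item~\ref{it:sharp}.}
Index the windows by $l$, and note that $L\ge1/\lambda\to\infty$. Fix $\delta>0$ and take $\varepsilon=(\kappa+\delta)/L$. Then $\varepsilon\to0$, so $-\inf R\to\kappa$ and $B\lambda\to0$. Lemma~\ref{lem:destab}(b) applies for large $l$. Since $\delta$ is arbitrary, $\limsup L\varepsilon_*\le\kappa$. In particular, $\varepsilon_*\to0$.

For the reverse inequality, apply Lemma~\ref{lem:extract} at $g_*$ with $\eta=1/(lL)$. The resulting signals satisfy $\norm{Gw}\to1$ and $\norm{q-p_w}_1\to0$. Let $f$ be given by Lemma~\ref{lem:supply}. Put $\mu_j=f_{j-1}-f_j$ for $j\ge1$ and $\mu_j=0$ otherwise. As a limit of aged windows, $f$ is convex and has $\mu_1\le\lambda$. Hence $\norm{\mu}_1=1$ and $\norm{\Delta\mu}_1=2\mu_1\to0$.

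The sequence $\sigma=f*q$ is nonnegative and satisfies $\Delta\sigma=q-\mu*q$. By Lemma~\ref{lem:local}(b),
\[
\norm{\Delta\sigma-p_w}_1\le2\norm{q-p_w}_1+\norm{\mu*p_w}_1\to0 .
\]
Finally, $\sum\sigma=L\sum q\le L\varepsilon_*+1/l$. Lemma~\ref{lem:local}(a) gives $\liminf L\varepsilon_*\ge\kappa$. \qed

\section{Proofs for Section~\ref{sec:special}}\label{app:special}

\paragraph{Proposition~\ref{prop:lti}.}
Let $K(x)=\sum_jh_jx^j$. Let $\mathcal H$ be the Hilbert space of power series $\sum c_jx^j$ on the unit disk with squared norm $\sum|c_j|^2/h_j$. Its reproducing kernel is $K(x\bar x')$. We use the following consequence of Kaluza's lemma~\cite[Ch.~7]{am}. If $h$ is positive and log-convex, and the matrix $[(g^2-\zeta_j\bar\zeta_k)K(x_j\bar x_k)]_{j,k}$ is positive semidefinite, then $\mathcal H$ has a multiplier $\varphi$ of norm at most $g$ with $\varphi(x_j)=\zeta_j$.

By continuity, there is an $\omega\in(0,\pi)$ with $g|G(e^{i\omega})|>1$. For $t<1$ close to one, take the nodes $x=te^{-i\omega}$ and $\bar x$, with values $\zeta=1/G(1/x)$ and $\bar\zeta$. As $t\uparrow1$, the diagonal entries $(g^2-|\zeta|^2)K(t^2)$ tend to $+\infty$. The off-diagonal entries stay bounded, because $|(1-x^2)K(x^2)|\le2$ for a nonincreasing window. So an interpolating multiplier exists for some $t<1$. Averaging it with $\overline{\varphi(\bar x)}$ makes its coefficients $\varphi_n$ real.

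The transpose of multiplication by $\varphi$ maps $(b_j)$ to $(\sum_n\varphi_nb_{j+n})$. It has norm at most $g$ with respect to the dual norm $(\sum h_j|b_j|^2)^{1/2}$. Taking $b_j=\xi[T-j]$ shows that $\Phi(z)=\varphi(1/z)$ satisfies~\eqref{sector}. Finally, $\Phi(z)G(z)=1$ at $z=1/x$. \qed

\paragraph{Corollary~\ref{cor:peak}.}
The peak signals of unit power are $v[k]=\sqrt2\re(ae^{i(\omega k+\phi)})$ with $\phi\in\R$. For these,
\[
p_v[k]=\re\bigl((b^{\mathsf T}b-a^{\mathsf T}a)e^{2i(\omega k+\phi)}\bigr),
\qquad
S_v[k]=\re\Bigl(\frac{b^{\mathsf T}b-a^{\mathsf T}a}{1-e^{-2i\omega}}\,e^{2i(\omega k+\phi)}\Bigr).
\]
Thus $-S_v[k]=A\cos(2\omega k+\phi')$, where $A=|b^{\mathsf T}b-a^{\mathsf T}a|/(2\sin\omega)$ and $\phi'$ is arbitrary. If $\omega/\pi$ is irrational, the angles $2\omega k$ are dense in the circle and the supremum over $k$ is $A$. Otherwise they form $N$ equally spaced points. The maximum over $k$ is then smallest when the angle zero lies midway between two of the shifted points, and equals $A\cos(\pi/N)$. \qed

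\paragraph{Corollary~\ref{cor:sign}.}
If such a gain exists, then $\kappa=0$ by~\eqref{kzero}, so $g_*=1$. Conversely, if $g_*=1$, then $\kappa=0$ by Theorem~\ref{thm:main}. Take $v$ as in~\eqref{kzero}. The trigonometric polynomials $a=Gv-v$ and $b=Gv+v$ satisfy $a[k]b[k]=0$ for all $k$.

By the Skolem--Mahler--Lech theorem~\cite{lech}, the zero set in $\Z_+$ of a complex linear recurrence sequence is eventually periodic. Apply this to $a$, and let $N$ be a period. On each residue class modulo $N$, either $a$ is eventually zero, or $a$ is eventually nonzero and so $b$ is eventually zero. A trigonometric polynomial that is eventually zero vanishes identically. Set $\delta=1$ on the classes where $a$ vanishes and $\delta=-1$ on the others. \qed

\paragraph{Proposition~\ref{prop:test}.}
Let $\norm{w}=1$, $a=Gw-w$, and $b=Gw+w$, so that $p:=p_w=ab$. Define $(Dx)[k]=x[k+1]-tx[k]+x[k-1]$ on $\Z$, and put $\alpha=Da$ and $\beta=Db$. Since $D$ commutes with $G$,
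\[
\norm{a}^2+\norm{b}^2\le4,\qquad\norm{\alpha}^2+\norm{\beta}^2\le4\norm{Dw}^2 .
\]
Let $X[k]=a[k]b[k-1]$ and $Y[k]=a[k-1]b[k]$. Then
\[
(a[k+1]-\alpha[k])(b[k+1]-\beta[k])=t^2p[k]+p[k-1]-t\,(X[k]+Y[k]).
\]
By Cauchy--Schwarz, $|t|\,\norm{X+Y}_1\le(2+t^2)\norm{p}_1+4\norm{Dw}+2\norm{Dw}^2$. Since $X[k]Y[k]=p[k]p[k-1]$, we also have $|X[k]-Y[k]|\le|X[k]+Y[k]|+|p[k]|+|p[k-1]|$. Using $|t|\le2$ and $4\norm{Dw}\le\delta+\frac4\delta\norm{Dw}^2$, we obtain
\[
|t|\,\Bigl|\sum(X-Y)\Bigr|\le10\norm{p}_1+\delta+\bigl(2+\tfrac4\delta\bigr)\norm{Dw}^2 .
\]
In addition, $\tau(1-\norm{Gw}^2)\le\tau\norm{p}_1$. By Parseval's identity, the quantities $\sum(X-Y)$, $\norm{Dw}^2$, and $\norm{Gw}^2$ are the averages of $-4\sin\theta\im G(e^{i\theta})$, $(2\cos\theta-t)^2$, and $|G(e^{i\theta})|^2$ under the probability density $|\hat w|^2/2\pi$. Adding the two inequalities gives the stated bound.

If $\Omega=\{\pm\omega\}$ and $\kappa>0$, then $\cos\omega\,\sin\omega\,\im G(e^{i\omega})\ne0$ by Corollary~\ref{cor:peak}. Take $t=2\cos\omega$, and choose $s$ and $\delta$ so that the expression in braces is positive at $\pm\omega$. By compactness, it is positive everywhere for large $\tau$. \qed

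\begin{thebibliography}{99}
\small

\bibitem{am} J.~Agler and J.~E. McCarthy. \emph{Pick Interpolation and Hilbert Function Spaces}. American Mathematical Society, 2002.

\bibitem{blpr} R.~Boczar, L.~Lessard, A.~Packard, and B.~Recht. Exponential stability analysis via integral quadratic constraints. arXiv:1706.01337, 2017.

\bibitem{brockett} R.~Brockett. The status of stability theory for deterministic systems. \emph{IEEE Trans. Autom. Control}, 11(3):596--606, 1966.

\bibitem{cl18} S.~Cyrus and L.~Lessard. Unified necessary and sufficient conditions for the robust stability of interconnected sector-bounded systems. In \emph{IEEE Conf. Decision and Control}, pages 7690--7695, 2019. arXiv:1809.08742.

\bibitem{cl21} S.~Cyrus and L.~Lessard. Generalized necessary and sufficient robust boundedness results for feedback systems. arXiv:2101.01900, 2021.

\bibitem{gl} C.~Guiver and H.~Logemann. The circle criterion for a class of sector-bounded dynamic nonlinearities. \emph{Math. Control Signals Systems}, 34:461--492, 2022.

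\bibitem{hp} D.~Hinrichsen and A.~J. Pritchard. Destabilization by output feedback. \emph{Differential Integral Equations}, 5:357--386, 1992.

\bibitem{hs} B.~Hu and P.~Seiler. Exponential decay rate conditions for uncertain linear systems using integral quadratic constraints. \emph{IEEE Trans. Autom. Control}, 61(11), 2016.

\bibitem{kkhl} C.-Y. Kao, S.~Z. Khong, S.~Hara, and Y.-J. Lin. Exact instability radius of discrete-time LTI systems. arXiv:2407.02802, 2024.

\bibitem{kharitenko} A.~Kharitenko. Existence of stable Lur'e systems for which the O'Shea--Zames--Falb stability test fails. arXiv:2607.23599, 2026.

\bibitem{ks} A.~Kharitenko and C.~W. Scherer. On the exactness of a stability test for discrete-time Lur'e systems with slope-restricted nonlinearities. \emph{IEEE Trans. Autom. Control}, 69(7):4851--4858, 2024.

\bibitem{kk} S.~Z. Khong and C.-Y. Kao. Converse theorems for integral quadratic constraints. \emph{IEEE Trans. Autom. Control}, 66(8):3695--3701, 2021.

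\bibitem{kvds} S.~Z. Khong and A.~van~der Schaft. On the converse of the passivity and small-gain theorems for input-output maps. \emph{Automatica}, 97:58--63, 2018.

\bibitem{lech} C.~Lech. A note on recurring series. \emph{Ark. Mat.}, 2:417--421, 1953.

\bibitem{lrp} L.~Lessard, B.~Recht, and A.~Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM J. Optim.}, 26(1):57--95, 2016.

\bibitem{megretski} A.~Megretski. How conservative is the circle criterion? In \emph{Open Problems in Mathematical Systems and Control Theory}. Springer, 1999.

\bibitem{qiu} L.~Qiu, B.~Bernhardsson, A.~Rantzer, E.~J. Davison, P.~M. Young, and J.~C. Doyle. A formula for computation of the real stability radius. \emph{Automatica}, 31(6):879--890, 1995.

\bibitem{rump} S.~M. Rump. Conservatism of the circle criterion: solution of a problem posed by A.~Megretski. \emph{IEEE Trans. Autom. Control}, 46(10):1605--1608, 2001.

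\bibitem{vsl} B.~Van~Scoy and L.~Lessard. Integral quadratic constraints: Exact convergence rates and worst-case trajectories. arXiv:1903.07668, 2019.

\bibitem{vidyasagar} M.~Vidyasagar. \emph{Nonlinear Systems Analysis}. SIAM, second edition, 2002.

\bibitem{zames} G.~Zames. On the input-output stability of time-varying nonlinear feedback systems, Parts I and II. \emph{IEEE Trans. Autom. Control}, 11:228--238 and 465--476, 1966.

\end{thebibliography}

\end{document}
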